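# Stochastic Symmetrisation without Coset Maps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cornish's theory of neural network symmetrisation along a homomorphism $\varphi:H\to G$ rests on a bijection between $H$-equivariant morphisms $X\to Y$ and $G$-equivariant morphisms $G/H\otimes X\to Y$. That bijection assumes a coset map, and it was left open whether the orbit maps that supply these always exist for Markov kernels. We show that coset maps can fail to exist, and that the theory can do without them. In a class of Markov categories that includes the category of all Markov kernels, restriction along every homomorphism has a full left adjoint. For a Polish group $G$, we describe this adjoint explicitly and determine exactly when a natural symmetrisation procedure exists. Among homomorphisms with Borel image, Cornish's formula holds precisely for those with closed image. Outside this case there are new procedures, and some of them succeed where no procedure that samples a group element can.

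## 1 Introduction

A model whose inputs and outputs carry actions of a group $G$ is often required to respect them. For a model with random output, described by a Markov kernel $k:X\to Y$, this requirement is *equivariance*:
$$k(g\cdot B\mid g\cdot x)=k(B\mid x)$$
for all $g\in G$, $x\in X$ and measurable $B\subseteq Y$. *Symmetrisation* enforces it by modifying a model that lacks it. Examples include frame averaging (Puny et al., 2022), canonicalisation (Kaba et al., 2023) and probabilistic symmetrisation (Kim et al., 2023).

**Symmetrising along a homomorphism.** Cornish (2024a) derived these methods from one theorem. If a homomorphism $\varphi:H\to G$ in a Markov category $\mathsf C$ has a *coset map* $G\to G/H$, then
$$\mathsf C^H(\operatorname{Res}X,\operatorname{Res}Y)\cong\mathsf C^G(G/H\otimes X,Y),\tag{1}$$
where $\mathsf C^G$ is the category of equivariant morphisms and $\operatorname{Res}$ restricts actions along $\varphi$. He also remarked that $\operatorname{Res}$ has a full left adjoint if $\mathsf C$ has all *orbit maps*. He verified this condition for continuous kernels. For the categories $\mathsf{Meas}$ of measurable functions and $\mathsf{Stoch}$ of Markov kernels, he left it open (his Section 3.6). Subsequent accounts and applications (Cornish, 2024b; Zhang et al., 2024) continue to work through $G/H$.

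**Removing the hypothesis.** Our main result, Theorem 4.4, gives a natural bijection
$$\mathsf C^H(Z,\operatorname{Res}Y)\cong\mathsf C^G(\operatorname{Ext}Z,Y)\tag{2}$$
for every homomorphism and every $H$-object $Z$. It holds in any representable Markov category with a suitable image factorisation. In $\mathsf{Stoch}$ and $\mathsf{Meas}$ it therefore holds with no condition on the groups, spaces or actions. Natural symmetrisation procedures on $X$ are then exactly the equivariant morphisms $X\to\operatorname{Ext}\operatorname{Res}X$.

Induction of Borel actions from *closed* subgroups of locally compact groups is classical; Bader et al. (2015) treat it functorially. Our construction instead applies a standard solution-set argument, of the kind in Adámek (1977), to the distribution objects of Fritz et al. (2023). For Polish $G$ we make it explicit (Theorem 4.6), using the transforms of Vaught (1974) in the manner of Becker and Kechris (1996).

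**The range of the coset formula.** The bijection (2) cannot be obtained by verifying Cornish's hypothesis, because neither $\mathsf{Stoch}$ nor $\mathsf{Meas}$ has all orbit maps. A Polish group action with Borel orbit relation has an orbit map exactly when it is smooth (Theorem 3.2). For Polish $G$ and Borel $\varphi(H)$, a formula of the shape (1) holds in $\mathsf{Stoch}$, with any object in place of $G/H$, exactly when $\varphi(H)$ is closed (Theorem 5.4).

Two known phenomena lie behind this. Intersections of $\sigma$-algebras need not commute with joins (von Weizsäcker, 1983), and cosets of a nonclosed subgroup are not countably separated (Mackey, 1957; Miller, 1977).

**New procedures.** Let $G$ be Polish and $\varphi$ arbitrary. We show that a natural procedure on $X$ exists exactly when there is an equivariant kernel $X\to G/\overline{\varphi(H)}$ (Theorem 5.3). The construction replaces a random group element by one that is generic in the sense of Baire category. Sampling is sometimes impossible: on sequence space, invariance under finitary permutations can be upgraded to invariance under all permutations, but not by drawing a random permutation (Theorem 5.6 and Example 6.2).

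**Outline.** Section 2 gives background, and Section 3 studies orbit and coset maps. Section 4 establishes the adjunction. Section 5 treats Polish groups, and Section 6 gives examples. Longer proofs are in the Appendix.

## 2 Background

### 2.1 Equivariance in Markov categories

We follow the terminology of Fritz (2020) and Cornish (2024a). Categories are locally small. The deterministic morphisms of a Markov category $\mathsf C$ form a cartesian category $\mathsf C_{\det}$, in which we use element notation.

Groups, homomorphisms and actions are taken in $\mathsf C_{\det}$. The category $\mathsf C^G$ consists of objects $X$ with an action $\alpha_X$, and of all morphisms $k$ satisfying $k\circ\alpha_X=\alpha_Y\circ(\mathrm{id}_G\otimes k)$. Tensor products carry the diagonal action.

An *orbit map* for an action is a deterministic coequaliser of that action and the trivial action which is preserved by every functor $(-)\otimes V$. A *$\varphi$-coset map* is an orbit map for the action $h\cdot g=g\varphi(h)^{-1}$ of $H$ on $G$.

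**Theorem 2.1** (Cornish, 2024a, Theorem 5.1). *Let $q:G\to G/H$ be a $\varphi$-coset map, and give $G/H$ the unique $G$-action making $q$ equivariant. Then $m\mapsto m\circ(q(e)\otimes\mathrm{id}_X)$ is a natural bijection from the right side of (1) to the left side.*

A *natural procedure* on a $G$-object $X$ is a family of functions
$$\mathsf{sym}:\mathsf C^H(\operatorname{Res}X,\operatorname{Res}Y)\to\mathsf C^G(X,Y),$$
one for each $G$-object $Y$, such that $\mathsf{sym}(n\circ k)=n\circ\mathsf{sym}(k)$ for all $n$ in $\mathsf C^G$. It is *stable* if it fixes every $G$-equivariant $k$.

### 2.2 The Markov category $\mathsf{Stoch}$

Deterministic kernels are those with values in $\{0,1\}$. They need not come from functions, but the sobrification of Moss and Perrone (2022) removes this difficulty. A measurable space is *sober* if every zero-one probability measure on it is Dirac at a unique point. Deterministic kernels into a sober space are exactly measurable functions.

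Let $PY$ be the space of probability measures on $Y$, with the $\sigma$-algebra generated by the evaluations $\mu\mapsto\mu(B)$.

**Lemma 2.2.** *Every measurable space is isomorphic in $\mathsf{Stoch}_{\det}$ to a sober one. Products of sober spaces are sober, and so is every $PY$.*

*Proof.* Give the set of zero-one probability measures on $X$ the $\sigma$-algebra of sets $\{\xi:\xi(A)=1\}$, for $A\in\Sigma_X$. The map $x\mapsto\delta_x$ induces an isomorphism of $\sigma$-algebras. It is therefore invertible in $\mathsf{Stoch}_{\det}$, and its target is sober.

The sets on which two zero-one measures agree form a $\sigma$-algebra. Hence a zero-one measure on a product of sober spaces is Dirac at the point determined by its marginals. Under a zero-one measure on $PY$, each evaluation is almost surely a constant $\mu(B)$. These constants form a probability measure $\mu$, and the given measure is $\delta_\mu$. In both cases measurable sets separate points, which gives uniqueness. ∎

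Up to isomorphism, we may thus assume that groups, homomorphisms and actions in $\mathsf{Stoch}$ are given by measurable functions. We call such a $G$-object a *measurable $G$-space*. If $Y$ is one, so is $PY$ under pushforward.

For a kernel between measurable $G$-spaces, put
$$k_g(B\mid x)=k(g^{-1}B\mid g^{-1}x).$$
This is jointly measurable in $(g,x)$, and
$$(k_u)_g=k_{gu},\qquad(n\circ k)_g=n_g\circ k_g.\tag{3}$$
The kernel $k$ is equivariant under a subgroup exactly when $k_g=k$ for every $g$ in that subgroup.

### 2.3 Polish groups

An equivalence relation on a standard Borel space is *smooth* if its classes are the nonempty fibres of a Borel map to a standard Borel space. We use the following results, with numbers referring to Kechris (1995).

- **(F1)** If $T$ is Polish, $V$ is any measurable space, $M\subseteq T\times V$ is measurable and $U\subseteq T$ is open, then the set of $v$ for which $\{t\in U:(t,v)\in M\}$ is nonmeagre is measurable (16.1).
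- **(F2)** If a group of homeomorphisms of a Polish space has a dense orbit, every invariant Borel set is meagre or comeagre (8.46). Hence every invariant Borel map to a standard Borel space is constant on a comeagre set.
- **(F3)** If $K$ is a closed subgroup of a Polish group $G$, then $G/K$ is a standard Borel $G$-space and $G\to G/K$ has a Borel section $s$ (12.17).
- **(F4)** Disjoint analytic sets are separated by a Borel set (14.7). If both are invariant under an analytic equivalence relation, the separating set can be chosen invariant (14.14). Injective Borel images of Borel sets are Borel (15.1).
- **(F5)** Analytic sets are universally measurable (21.10), and an analytic relation has a universally measurable selector on its domain (18.1).
- **(F6)** If a Borel equivalence relation $R$ is not smooth, there is a Borel map $\pi$ on $2^{\mathbb N}$ such that $\pi(a)\,R\,\pi(b)$ exactly when $a$ and $b$ differ in finitely many coordinates (Harrington et al., 1990).

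## 3 Orbits and cosets

We first show that, in every Markov category, the hypothesis of Theorem 2.1 is necessary for its conclusion. Removing the hypothesis therefore requires changing the representing object.

**Proposition 3.1.** *Let $Q$ be a $G$-object and $q:G\to Q$ a deterministic equivariant morphism with $q(g\varphi(h))=q(g)$. Suppose that $m\mapsto m\circ(q(e)\otimes\mathrm{id}_X)$ is a bijection*
$$\mathsf C^G(Q\otimes X,Y)\to\mathsf C^H(\operatorname{Res}X,\operatorname{Res}Y)$$
*for all $G$-objects $X$ and $Y$. Then $q$ is a $\varphi$-coset map.*

*Proof.* See Section A.1. ∎

The next result answers Cornish's question.

**Theorem 3.2.** *Let a Polish group act measurably on a standard Borel space $X$, with Borel orbit relation $R$. In each of $\mathsf{Stoch}$ and $\mathsf{Meas}$, the action has an orbit map if and only if $R$ is smooth.*

*Proof.* See Section A.2. ∎

For cosets we combine this with the following classical fact.

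**Lemma 3.3.** *If the relation of lying in the same left coset, or the same right coset, of a subgroup $L$ of a Polish group is smooth, then $L$ is closed.*

*Proof.* Apply (F2) to the translation action of $L$ on $\overline L$. Some coset is then comeagre in $\overline L$. By translation every coset in $\overline L$ is comeagre, so there is only one. ∎

**Example 3.4.** The translation action of the discrete group $\mathbb Q$ on $\mathbb R$ has no orbit map in $\mathsf{Stoch}$ or $\mathsf{Meas}$. Equivalently, the inclusion $\mathbb Q\to\mathbb R$ has no coset map in either category.

**Example 3.5.** If $G$ is Polish and $K=\varphi(H)$ is closed, then $q:G\to G/K$ is a coset map in $\mathsf{Stoch}$. Indeed, with $s$ from (F3), an invariant kernel $m$ on $G\otimes V$ factors through $q\otimes\mathrm{id}_V$ via the unique kernel $m\circ(s\otimes\mathrm{id}_V)$. In this case (1) sends $k$ to the kernel $(c,x)\mapsto k_{s(c)}(\cdot\mid x)$.

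## 4 A general adjunction for symmetrisation

### 4.1 General approach

We use two properties of a Markov category, neither of which mentions groups. The first is due to Fritz et al. (2023).

**Definition 4.1.** A Markov category is *representable* if each object $Y$ has a morphism $\mathsf{samp}:PY\to Y$ such that every $k:W\to Y$ equals $\mathsf{samp}\circ f$ for a unique deterministic $f$.

**Definition 4.2.** A Markov category $\mathsf C$ *has images* if $\mathsf C_{\det}$ has small products, a class $\mathcal E$ of epimorphisms and a class $\mathcal M$ of monomorphisms, such that the following hold in $\mathsf C_{\det}$.

1. Every morphism factors as $i\circ p$ with $p\in\mathcal E$ and $i\in\mathcal M$.
2. If $i\circ a=b\circ(\mathrm{id}_V\otimes p)$ with $i\in\mathcal M$ and $p\in\mathcal E$, then $b$ factors through $i$.
3. Up to isomorphism of codomains, each object is the domain of only a set of members of $\mathcal E$.

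**Proposition 4.3.** *The categories $\mathsf{Stoch}$, $\mathsf{Meas}$, $\mathsf{Top}$ and $\mathsf{Set}$ are representable and have images.*

*Proof.* See Section B.1. ∎

**Theorem 4.4.** *Let $\mathsf C$ be a representable Markov category that has images, and let $\varphi:H\to G$ be any homomorphism in $\mathsf C$. For every $H$-object $Z$ there are a $G$-object $\operatorname{Ext}Z$ and a deterministic $H$-equivariant morphism $\eta:Z\to\operatorname{Res}\operatorname{Ext}Z$ such that*
$$\mathsf C^G(\operatorname{Ext}Z,Y)\to\mathsf C^H(Z,\operatorname{Res}Y),\qquad m\mapsto m\circ\eta,$$
*is a bijection for every $G$-object $Y$. Thus $\operatorname{Res}$ has a left adjoint. In particular, this holds for every homomorphism in $\mathsf{Stoch}$ or $\mathsf{Meas}$.*

*Proof.* See Section B.2. ∎

Write $k\mapsto k^\sharp$ for the inverse bijection.

**Corollary 4.5.** *In this setting, the natural procedures on $X$ correspond bijectively to the morphisms $\omega:X\to\operatorname{Ext}\operatorname{Res}X$ in $\mathsf C^G$, via $\mathsf{sym}(k)=k^\sharp\circ\omega$. The procedure is stable exactly when $\mathrm{id}_X^\sharp\circ\omega=\mathrm{id}_X$.*

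*Proof.* The first claim is the Yoneda lemma. The second follows because $\mathsf{sym}(k)=k\circ\mathsf{sym}(\mathrm{id}_X)$ whenever $k$ is $G$-equivariant. ∎

### 4.2 Concrete instantiation

Let $\varphi$ be a homomorphism of measurable groups and $Z$ a measurable $H$-space. On $W=G\times Z$ consider the commuting actions
$$a\cdot(g,z)=(ag,z),\qquad h\cdot(g,z)=(g\varphi(h)^{-1},hz)$$
of $G$ and $H$. Let $\mathcal I$ be the $\sigma$-algebra of measurable $H$-invariant sets.

Call a $\sigma$-algebra $\mathcal B\subseteq\mathcal I$ *admissible* if it makes $W$ a measurable $G$-space. Measurability can be checked on generators, so the admissible $\sigma$-algebras together generate a largest one, $\mathcal A$.

**Theorem 4.6.** *In $\mathsf{Stoch}$ one may take*
$$\operatorname{Ext}Z=(W,\mathcal A),\qquad\eta(\cdot\mid z)=\delta_{(e,z)},\qquad k^\sharp(B\mid g,z)=k(g^{-1}B\mid z).$$
*If $G$ is Polish, then $\mathcal A$ is generated by the Vaught transforms*
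$$J^{\Delta U}=\{w\in W:\{u\in U:u\cdot w\in J\}\text{ is nonmeagre}\},$$
*where $J\in\mathcal I$ and $U\subseteq G$ is open.*

*Proof.* See Section B.3. ∎

## 5 Symmetrisation procedures for Polish groups

In this section we work in $\mathsf{Stoch}$. The group $G$ is Polish, $H$ is any measurable group, and $\varphi:H\to G$ is a measurable homomorphism. Put
$$L=\varphi(H),\qquad K=\overline L.$$
Unless stated otherwise, $X$ and $Y$ are arbitrary measurable $G$-spaces.

### 5.1 Generic symmetrisation

The passage from $H$ to $K$ can always be made, and it requires no auxiliary equivariant model.

**Proposition 5.1.** *For every $H$-equivariant kernel $k:X\to Y$ there is a unique kernel $\mathsf{gen}(k)$ such that, for each $x$ and $B$,*
$$\mathsf{gen}(k)(B\mid x)=k_u(B\mid x)\quad\text{for comeagre many }u\in K.$$
*It has the following properties.*

1. *It is $K$-equivariant, and it equals $k$ if $k$ is $K$-equivariant.*
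2. *We have $\mathsf{gen}(n\circ k)=n\circ\mathsf{gen}(k)$ for every $K$-equivariant kernel $n$.*
3. *If $X$ is the one-point space $I$, then $\mathsf{gen}(k)=k$.*

*Proof.* See Section C.1. ∎

The next definition covers Cornish's end-to-end procedure. It is more permissive, since it imposes no equivariance on the sampled group element.

**Definition 5.2.** A natural procedure on $X$ is a *sampler* if there is a kernel $\tau:X\to G$ such that, for all $Y$ and $k$,
$$\mathsf{sym}(k)(B\mid x)=\int k_g(B\mid x)\,\tau(dg\mid x).$$

**Theorem 5.3.** *The following are equivalent.*

1. *There is a natural procedure on $X$.*
2. *There is a stable natural procedure on $X$.*
3. *There is a $G$-equivariant kernel $\gamma:X\to G/K$.*

*If these hold and $K$ is locally compact, the stable procedure can be chosen to be a sampler.*

*Proof.* Clearly 2 implies 1. For 1 ⇒ 3, apply the procedure to the constant map $X\to G/K$ with value $eK$, which is $H$-equivariant.

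For 3 ⇒ 2, follow $\mathsf{gen}$ by Cornish's procedure along $K\hookrightarrow G$:
$$\mathsf{sym}(k)(B\mid x)=\int\mathsf{gen}(k)_{s(c)}(B\mid x)\,\gamma(dc\mid x).\tag{4}$$
This is $G$-equivariant by Theorem 2.1 and Example 3.5. It is stable and natural by (3) and Proposition 5.1.

Now let $K$ be locally compact, and let $\nu$ be a probability measure equivalent to its Haar measure. The function $u\mapsto k_u(B\mid x)$ is right $L$-invariant. Right translation is weak-\* continuous on $L^\infty(K)$, so the class of this function is right $K$-invariant and hence constant. Since left translation preserves null sets, $\int k_u\,\nu(du)$ is $K$-equivariant. This operation fixes $K$-equivariant kernels and is natural by (3). Using it in place of $\mathsf{gen}$ in (4) gives the sampler that draws $c\sim\gamma(\cdot\mid x)$ and $u\sim\nu$ independently and uses $g=s(c)u$. ∎

In particular, a homomorphism with dense image admits a stable natural procedure on every $X$.

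### 5.2 The range of the coset formula

**Theorem 5.4.** *Suppose $L$ is Borel. The following are equivalent.*

- (a) *$L$ is closed.*
- (b) *There is a $\varphi$-coset map in $\mathsf{Stoch}$.*
- (c) *There is a $G$-object $Q$ such that $\operatorname{Ext}\operatorname{Res}X\cong Q\otimes X$ for every $X$.*
- (d) *For $G$ acting on itself by left multiplication, $\operatorname{Ext}\operatorname{Res}G$ is isomorphic in $\mathsf{Stoch}^G$ to a standard Borel $G$-space.*
- (e) *Every stable natural procedure, on every $X$, is a sampler.*

*Proof.* See Section C.2. ∎

The assumption on $L$ is automatic if $H$ is Polish. In that case $\varphi$ is continuous, and (F4) applies to the injection $H/\ker\varphi\to G$.

**Remark 5.5.** The proof of (d) ⇒ (a) uses only the target $Y=\{0,1\}$. Hence restriction along $\mathbb Q\to\mathbb R$ has no left adjoint in the Markov category of standard Borel spaces and kernels. That category is representable, so the assumption of images cannot be dropped from Theorem 4.4.

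### 5.3 When sampling is impossible

Theorem 5.4 produces procedures that are not samplers. The next result shows that there may be no samplers at all.

**Theorem 5.6.** *Suppose $G$ is not locally compact, and $L$ is dense and $\sigma$-compact. Let $X$ be a standard Borel $G$-space with an invariant probability measure, and suppose the action is free on an invariant Borel set of full measure.*

*Then $\mathsf{gen}$ is a stable natural procedure on $X$. However, no kernel $\tau:X\to G$ makes*
$$x\mapsto\int f(g^{-1}x)\,\tau(dg\mid x)\tag{5}$$
*$G$-invariant for every $L$-invariant Borel function $f:X\to\{0,1\}$. In particular, there is no sampler on $X$.*

*Proof.* See Section C.3. ∎

## 6 Examples

**Example 6.1.** Take $\mathbb Q\to\mathbb R$, with $X=\mathbb R$ under translation and $Y=\{0,1\}$ under the trivial action. No coset map exists, but $\mathsf{gen}$ and the sampler of Theorem 5.3 are both stable natural procedures.

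They are different. The Liouville numbers form a comeagre, Lebesgue-null, $\mathbb Q$-invariant Borel set. The first procedure sends its indicator to the constant $1$, and the second sends it to the constant $0$. So although $G/K$ decides whether procedures exist, it does not classify them: here it is a single point.

**Example 6.2.** Let $G=S_\infty$ be the Polish group of all permutations of $\mathbb N$, acting on $X=\mathbb R^{\mathbb N}$ by permuting coordinates. Let $H$ be the countable dense subgroup of finitary permutations. The law of an i.i.d. Gaussian sequence is invariant and is concentrated on injective sequences, where the action is free. Theorem 5.6 therefore applies.

For a concrete computation, consider the $H$-invariant classifier
$$f(x)=\mathbf 1\Big\{\tfrac1n\textstyle\sum_{i\le n}x_i\to0\Big\}.$$
Then $\mathsf{gen}(f)(x)=\mathbf 1\{x_n\to0\}$.

To see this, note first that if $x_n\to0$, then $f$ is $1$ on every rearrangement of $x$. Otherwise, for some $\varepsilon>0$, infinitely many terms have the same sign and absolute value at least $\varepsilon$. Any finite initial segment of a rearrangement can be extended by such terms until the running average exceeds $\varepsilon/2$ in absolute value. For each $N$, the permutations for which this happens after time $N$ thus form a dense open set. Hence $f$ vanishes on a generic rearrangement.

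These examples concern measurable models. A continuous function between Hausdorff spaces with continuous actions is $K$-equivariant as soon as it is $L$-equivariant, so $\mathsf{gen}$ leaves it unchanged. We make no claim that $\mathsf{gen}$ is computable in general.

## Appendix A. Proofs: Orbits and cosets

### A.1 Proof of Proposition 3.1

Fix objects $V$ and $Y$ with trivial actions, and let $X=G\otimes V$ with $G$ acting by left multiplication.

The deterministic isomorphism $(c,a,v)\mapsto(a,a^{-1}c,v)$ turns the diagonal action on $Q\otimes X$ into left multiplication on the first factor of $G\otimes Q\otimes V$. Substituting $e$ for that factor in the invariance equation shows that an invariant morphism factors uniquely through discarding it. Hence precomposition with $(c,a,v)\mapsto(a^{-1}c,v)$ is a bijection
$$\mathsf C(Q\otimes V,Y)\to\mathsf C^G(Q\otimes X,Y).$$

Follow this by the assumed bijection, and then by precomposition with $(a,v)\mapsto(a^{-1},v)$. The result is a bijection from $\mathsf C(Q\otimes V,Y)$ onto the morphisms $G\otimes V\to Y$ invariant under $h\cdot(g,v)=(g\varphi(h)^{-1},v)$. Since $a\cdot q(e)=q(a)$, this bijection is precomposition with $q\otimes\mathrm{id}_V$. Thus $q\otimes\mathrm{id}_V$ is the required coequaliser for every $V$, including $V=I$. ∎

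### A.2 Proof of Theorem 3.2

Call the group $G$. Let $\mathcal I$ be the $\sigma$-algebra of invariant Borel subsets of $X$. For a measurable space $V$, let $\mathcal I_V$ consist of the measurable subsets of $X\times V$ that are invariant under the action on $X$.

A measurable function or kernel on $X\otimes V$ is invariant exactly when it is $\mathcal I_V$-measurable. So the identity function $X\otimes V\to(X\times V,\mathcal I_V)$ is a coequaliser in both categories, as in Moss and Perrone (2023). It follows that an orbit map exists exactly when
$$\mathcal I_V=\mathcal I\otimes\Sigma_V\quad\text{for every }V.\tag{6}$$
Sufficiency is immediate. For necessity, uniqueness of coequalisers lets us take the orbit map to be $X\to(X,\mathcal I)$. The indicator of each $A\in\mathcal I_V$ then factors through $(X,\mathcal I)\otimes V$, so $A\in\mathcal I\otimes\Sigma_V$.

Suppose (6) holds. Since $R\in\mathcal I_X$, there are countably many $J_n\in\mathcal I$ with $R\in\sigma(J_1,J_2,\ldots)\otimes\Sigma_X$. Points belonging to the same sets $J_n$ have the same $R$-section, so they lie in the same orbit. Thus $x\mapsto(\mathbf 1_{J_n}(x))_n$ witnesses smoothness.

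Conversely, let $f$ witness smoothness and take $A\in\mathcal I_V$. Since $A$ lies in the $\sigma$-algebra generated by countably many rectangles, $A=(\mathrm{id}\times t)^{-1}(A')$ for a measurable $t:V\to2^{\mathbb N}$ and a Borel $A'\subseteq X\times2^{\mathbb N}$. Put
$$A''=\{(x,c):\{g\in G:(gx,c)\in A'\}\text{ is nonmeagre}\}.$$
This set is invariant, and it is Borel by (F1). Its preimage under $\mathrm{id}\times t$ is still $A$, because $A$ is invariant.

The images of $A''$ and its complement under $f\times\mathrm{id}$ are disjoint analytic sets. By (F4), some Borel set $B$ contains the first and misses the second. Then $A=(f\times t)^{-1}(B)\in\mathcal I\otimes\Sigma_V$, which proves (6). ∎

## Appendix B. Proofs: A general adjunction for symmetrisation

### B.1 Proof of Proposition 4.3

In $\mathsf{Meas}$, $\mathsf{Top}$ and $\mathsf{Set}$, take $PY=Y$. Let $\mathcal E$ be the surjections and $\mathcal M$ the subspace embeddings. Conditions 1 and 3 of Definition 4.2 are clear. Condition 2 holds because $\mathrm{id}_V\times p$ is surjective, so the range of $b$ lies in the range of $i$.

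For $\mathsf{Stoch}$, Lemma 2.2 shows that deterministic kernels $W\to PY$ are measurable functions, and these are exactly the kernels $W\to Y$. This gives representability. The same lemma gives products in $\mathsf{Stoch}_{\det}$: replace the factors by sober spaces and take their measurable product.

A deterministic kernel $f:X\to Y$ is equivalently a homomorphism of $\sigma$-algebras
$$f^*:\Sigma_Y\to\Sigma_X,\qquad f^*B=\{x:f(B\mid x)=1\},$$
and this correspondence reverses composition. Put $f$ in $\mathcal E$ if $f^*$ is injective, and in $\mathcal M$ if $f^*$ is surjective. These are respectively epimorphisms and monomorphisms of $\mathsf{Stoch}_{\det}$.

Factoring $f$ through $(X,f^*\Sigma_Y)$ gives condition 1. A member $p$ of $\mathcal E$ with domain $X$ is determined up to isomorphism by the image of $p^*$ in $\Sigma_X$, which gives condition 3.

For condition 2, put $r=\mathrm{id}_V\otimes p$. The section of $r^*A$ at $v$ is $p^*(A_v)$, so $r^*$ is injective. From $a^*i^*=r^*b^*$ we conclude that $i^*B=i^*B'$ implies $b^*B=b^*B'$. As $i^*$ is surjective, $d^*(i^*B)=b^*B$ defines a homomorphism of $\sigma$-algebras, and $b=i\circ d$. ∎

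### B.2 Proof of Theorem 4.4

In the first two steps all morphisms are deterministic.

**Images inherit actions.** Let $f:W\to Y$ be $G$-equivariant, and factor it as $i\circ p$ with $p:W\to E$ in $\mathcal E$ and $i\in\mathcal M$. Then
$$i\circ(p\circ\alpha_W)=\big(\alpha_Y\circ(\mathrm{id}_G\otimes i)\big)\circ(\mathrm{id}_G\otimes p).$$
Condition 2 gives $\alpha_E:G\otimes E\to E$ with $i\circ\alpha_E=\alpha_Y\circ(\mathrm{id}_G\otimes i)$. Cancelling the monomorphism $i$ shows that $\alpha_E$ is an action and that $p$ is equivariant. By construction $i$ is equivariant too.

**The deterministic universal property.** Let $W=G\otimes Z$, with $G$ acting on the first factor only. Call a $G$-equivariant $f:W\to Y$ *balanced* if $z\mapsto f(e,z)$ is $H$-equivariant. The assignment $f\mapsto f(e,-)$ is a bijection from balanced morphisms to $H$-equivariant morphisms $Z\to\operatorname{Res}Y$. Its inverse sends $k$ to $(g,z)\mapsto g\cdot k(z)$. If a balanced morphism is factored as in the first step, then $p$ is balanced, again by cancelling $i$.

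By condition 3 and local smallness, there is a set of balanced morphisms $p_j:W\to E_j$ representing all balanced members of $\mathcal E$ up to equivariant isomorphism. Give $\prod_jE_j$ the componentwise action. The morphism $(p_j)_j$ is balanced, so the first step factors it as
$$W\xrightarrow{\ p\ }E\xrightarrow{\ i\ }\prod_jE_j$$
with $p\in\mathcal E$ balanced. Set $\operatorname{Ext}Z=E$ and $\eta=p(e,-)$.

Every balanced $f$ factors equivariantly through some $p_j$, by the first step, and hence through $p$. The factorisation through $p$ is unique because $p$ is an epimorphism. Thus $m\mapsto m\circ\eta$ is a bijection
$$(\mathsf C_{\det})^G(E,Y)\to(\mathsf C_{\det})^H(Z,\operatorname{Res}Y).\tag{7}$$

**Passing to all morphisms.** For a $G$-object $Y$, representability gives a unique deterministic $\beta:G\otimes PY\to PY$ with
$$\mathsf{samp}\circ\beta=\alpha_Y\circ(\mathrm{id}_G\otimes\mathsf{samp}).$$
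Two deterministic morphisms into $PY$ are equal if their composites with $\mathsf{samp}$ are equal. It follows that $\beta$ is an action. It also follows that a deterministic $f$ into $PY$ is equivariant, under $G$ or under $H$, exactly when $\mathsf{samp}\circ f$ is. Applying (7) to $PY$ gives
$$\mathsf C^G(E,Y)\cong(\mathsf C_{\det})^G(E,PY)\cong(\mathsf C_{\det})^H(Z,\operatorname{Res}PY)\cong\mathsf C^H(Z,\operatorname{Res}Y).$$
The composite is $m\mapsto m\circ\eta$. ∎

### B.3 Proof of Theorem 4.6

The points $(e,hz)$ and $(\varphi(h),z)$ belong to the same members of $\mathcal I$, so the kernel $\eta$ is $H$-equivariant.

Let $k:Z\to\operatorname{Res}Y$ be $H$-equivariant. By Lemma 2.2 we may assume that $Y$ is a measurable $G$-space. The map $W\to PY$ given by $(g,z)\mapsto g\cdot k(\cdot\mid z)$ is product measurable, $G$-equivariant and $H$-invariant. The preimage of $\Sigma_{PY}$ under it is therefore admissible. Hence the stated $k^\sharp$ is an equivariant kernel on $(W,\mathcal A)$, and $k^\sharp\circ\eta=k$. It is the only such kernel, since equivariance forces $m(\cdot\mid g,z)=g\cdot m(\cdot\mid e,z)$.

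Now let $G$ be Polish, fix a countable basis of nonempty open sets, and let $\mathcal V$ be generated by the sets $J^{\Delta U}$. We have $\mathcal V\subseteq\mathcal I$, by (F1) and because the two actions commute.

Note that $a\cdot w\in J^{\Delta U}$ exactly when $w\in J^{\Delta(Ua)}$. By continuity, $Ua$ is the union of the basic sets $V$ such that $VN^{-1}\subseteq U$ for some basic $N\ni a$. Therefore
$$\{(a,w):a\cdot w\in J^{\Delta U}\}=\bigcup_{\substack{N,V\text{ basic}\\VN^{-1}\subseteq U}}N\times J^{\Delta V}.$$
So $\mathcal V$ is admissible, and $\mathcal V\subseteq\mathcal A$.

For the reverse inclusion, given $M\in\Sigma_G\otimes\mathcal I$ and an open set $U$, put
$$M^U=\{w:\{u\in U:(u^{-1},u\cdot w)\in M\}\text{ is nonmeagre}\}.$$
Consider the class of $M$ such that $M^U\in\mathcal V$ for all open $U$. It contains $N\times J$ for open $N$ and $J\in\mathcal I$, since $(N\times J)^U=J^{\Delta(U\cap N^{-1})}$. It is closed under countable unions. It is closed under complements, because the Baire property of Borel sets gives
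$$(M^c)^U=\bigcup_{V\subseteq U,\ V\text{ basic}}(W\setminus M^V).$$
The class is thus all of $\Sigma_G\otimes\mathcal I$.

For $A\in\mathcal A$, the set $M=\{(a,w):a\cdot w\in A\}$ belongs to $\Sigma_G\otimes\mathcal I$, and $M^G=A$. Hence $A\in\mathcal V$. ∎

## Appendix C. Proofs: Symmetrisation procedures for Polish groups

### C.1 Proof of Proposition 5.1

By (3), $k_{ul}=k_u$ for $l\in L$. By (F2), the function $u\mapsto k_u(B\mid x)$ is therefore constant on a comeagre subset of $K$. Define $\mathsf{gen}(k)(B\mid x)$ to be this constant.

For fixed $x$, a single $u$ gives the generic value on any prescribed countable family of sets. Hence $\mathsf{gen}(k)(\cdot\mid x)$ is a probability measure. Moreover, $\mathsf{gen}(k)(B\mid x)>t$ exactly when $\{u\in K:k_u(B\mid x)>t\}$ is nonmeagre. So (F1) gives measurability in $x$.

**Property 1.** For $a\in K$ we have $k_u(aB\mid ax)=k_{a^{-1}u}(B\mid x)$. Translation preserves comeagre sets, so $\mathsf{gen}(k)$ is $K$-equivariant. If $k$ is already $K$-equivariant, then $k_u=k$ for all $u\in K$.

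**Property 2.** Fix $x$ and a measurable set $B'$ in the codomain of $n$. The function $n(B'\mid\cdot)$ is a uniform limit of a sequence of simple functions, which together involve countably many sets. For comeagre many $u$, the measures $k_u(\cdot\mid x)$ and $\mathsf{gen}(k)(\cdot\mid x)$ agree on all these sets. For such $u$, (3) gives
$$(n\circ k)_u(B'\mid x)=(n\circ k_u)(B'\mid x)=(n\circ\mathsf{gen}(k))(B'\mid x).$$

**Property 3.** Here $k$ is a probability measure $\mu$. Write $\bar\mu=\mathsf{gen}(\mu)$ and fix $B$. The set $\{(g,y):g^{-1}y\in B\}$ belongs to $\Sigma_G\otimes\mathcal B$ for some countably generated $\mathcal B\subseteq\Sigma_Y$. Taking sections shows that $gB\in\mathcal B$ for all $g$.

Choose $u\in K$ such that $\mu_u=\bar\mu$ on a countable algebra generating $\mathcal B$, and hence on $\mathcal B$. By property 1,
$$\mu(B)=\mu_u(uB)=\bar\mu(uB)=\bar\mu(B).\qquad∎$$

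### C.2 Proof of Theorem 5.4

**(a) ⇒ (b) ⇒ (c).** These follow from Example 3.5 and Theorem 2.1, since representing objects are unique up to isomorphism.

**(c) ⇒ (d).** By Proposition 5.1, the $H$-invariant and $K$-invariant probability measures on any measurable $G$-space coincide. Theorem 2.1 for $K\hookrightarrow G$ then gives $\operatorname{Ext}\operatorname{Res}I\cong G/K$. Taking $X=I$ in (c) yields $Q\cong G/K$. Taking $X=G$ yields $\operatorname{Ext}\operatorname{Res}G\cong G/K\otimes G$, which is standard Borel.

**(d) ⇒ (a).** There are a standard Borel $G$-space $E$ and an $H$-equivariant kernel $\eta:G\to E$ with the universal property of Theorem 4.4. Define a Borel map into the standard Borel space $PE$ by
$$f(x)=x^{-1}\cdot\eta(\cdot\mid x).$$
It satisfies $f(lx)=f(x)$ for $l\in L$.

Fix $x\in G$. The indicator of $Lx$ is Borel and $H$-invariant, so it equals $m\circ\eta$ for a $G$-invariant kernel $m:E\to\{0,1\}$. By invariance of $m$,
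$$\mathbf 1_{Lx}(x')=\int m(\{1\}\mid y)\,f(x')(dy)\qquad\text{for all }x'\in G.$$
Thus $f(x')=f(x)$ implies $x'\in Lx$. The right coset relation is therefore smooth, and Lemma 3.3 applies.

**(a) ⇒ (e).** This direction is due to Cornish (2024a, Proposition 5.5). By Corollary 4.5 and Example 3.5, a natural procedure has the form
$$\mathsf{sym}(k)(B\mid x)=\int k_{s(c)}(B\mid x')\,\omega(dc,dx'\mid x).$$
Stability at $k=\mathrm{id}_X$ says that the second marginal of $\omega(\cdot\mid x)$ is $\delta_x$. Checking on rectangles, $\omega(\cdot\mid x)=\gamma(\cdot\mid x)\otimes\delta_x$, where $\gamma$ is the first marginal. The procedure is thus a sampler with $\tau=s\circ\gamma$.

**(e) ⇒ (a).** Suppose $L$ is not closed. By Lemma 3.3 and (F6), there is a Borel map $\pi:2^{\mathbb N}\to G$ such that $\pi(a)L=\pi(b)L$ exactly when $a$ and $b$ differ in finitely many coordinates.

Let $\mathcal J$ be the $\sigma$-algebra of Borel sets $A\subseteq G$ with $AL=A$. For $A\in\mathcal J$, the set $\pi^{-1}(A)$ is meagre or comeagre by (F2). Put $\xi(A)=0$ in the first case and $\xi(A)=1$ in the second. This defines a probability measure on $\mathcal J$.

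Take $X=G$. For an $H$-equivariant kernel $k:G\to Y$, the function $u\mapsto k_u(B\mid e)$ is $\mathcal J$-measurable. We may therefore define
$$\mu_k(B)=\int k_u(B\mid e)\,\xi(du),\qquad\mathsf{sym}(k)(\cdot\mid x)=x\cdot\mu_k.$$
The kernel $\mathsf{sym}(k)$ is $G$-equivariant, and it equals $k$ if $k$ is $G$-equivariant. For $G$-equivariant $n$, (3) gives $\mu_{n\circ k}=n\circ\mu_k$. Thus $\mathsf{sym}$ is a stable natural procedure.

Suppose it is a sampler with kernel $\tau$, and put $\nu=\tau(\cdot\mid e)$. For $A\in\mathcal J$, the function $k=\mathbf 1_{A^{-1}}:G\to\{0,1\}$ is $H$-invariant and satisfies $k_u(\{1\}\mid e)=\mathbf 1_A(u)$. Hence $\nu(A)=\xi(A)$.

We claim that
$$\nu(\pi(C)L)=1\quad\text{for every comeagre Borel }C\subseteq2^{\mathbb N}.\tag{8}$$
The set $\pi(C)L$ is analytic, so it is $\nu$-measurable. If (8) failed, it would miss a Borel set $D$ of positive measure. By (F4), some $A\in\mathcal J$ would contain $\pi(C)L$ and miss $DL$. Then $\xi(A)=1>\nu(A)$, a contradiction.

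By (F5), there is a $\nu$-measurable map $r:\pi(2^{\mathbb N})L\to2^{\mathbb N}$ with $g\in\pi(r(g))L$ for all $g$ in its domain. This domain has full measure by (8), so the pushforward $\rho$ of $\nu$ under $r$ is a Borel probability measure on $2^{\mathbb N}$.

Choose a countable dense set of points that are not atoms of $\rho$. By outer regularity, it lies in a $\rho$-null $G_\delta$ set. Intersect the images of that set under all flips of finitely many coordinates. The result is a comeagre, $\rho$-null Borel set $C$ that is invariant under these flips.

If $g\in\pi(C)L$, then $r(g)$ differs in finitely many coordinates from a member of $C$, so $r(g)\in C$. Hence $\nu(\pi(C)L)\le\rho(C)=0$, which contradicts (8). ∎

### C.3 Proof of Theorem 5.6

Since $K=G$, the first claim follows from Proposition 5.1. For the second, we adapt the classical argument that a Polish group with a quasi-invariant probability measure is locally compact (cf. Mackey, 1957).

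Let $\mu$ be the invariant measure, and suppose a kernel $\tau$ with the stated property exists. The probability measure $\tau\circ\mu$ on the Polish space $G$ is concentrated on a $\sigma$-compact set $S$. Replacing $S$ by $SL$, which is also $\sigma$-compact, we may assume $SL=S$.

Let $X_0$ be the set of points $x$ in the given free invariant set for which $\tau(S\mid x)=1$. Then $\mu(X_0)=1$.

Fix $a\in G$. By invariance of $\mu$, there is an $x\in X_0$ with $ax\in X_0$. The map $g\mapsto gx$ is injective, so $S^{-1}x$ is Borel by (F4). Its indicator $f$ is $L$-invariant because $LS^{-1}=S^{-1}$.

By freeness, the function (5) takes the value $\tau(S\mid x)=1$ at $x$ and the value $\tau(aS\mid ax)$ at $ax$. Its invariance gives $\tau(aS\mid ax)=1$. We also have $\tau(S\mid ax)=1$, so $S\cap aS\neq\varnothing$, and hence $a\in SS^{-1}$.

Since $a$ was arbitrary, $G=SS^{-1}$ is $\sigma$-compact. By the Baire category theorem, some compact subset of $G$ has nonempty interior. So $G$ is locally compact, contrary to assumption. ∎
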